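# Contextual Bandits with Infinitely Many Constraints: Oracle-Efficient Learning without Slater's Condition or the Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic contextual bandits with $K$ actions and an arbitrary, possibly infinite, family of expectation constraints, such as fairness to every group in a rich class of overlapping groups. We assume i.i.d. contexts, feasibility, an offline regression oracle, and an auditing oracle that finds the most violated constraint on a weighted sample. We give an oracle-efficient algorithm with regret $O(\sqrt{KT\ell})$ and cancellation-free violation $O((\sqrt{KT\ell}+\mathcal E(T))\log T)$. Here $\ell$ is the regression complexity and $\mathcal E(T)$ is an entropy integral of the constraint family, which is $\tilde O(\sqrt{dT})$ for groups of VC dimension $d$. The algorithm needs neither Slater's condition nor the context distribution. For parity constraints over any class of groups, we prove that the entropy term is necessary, up to logarithmic factors and an additive $\tilde O(\sqrt T)$. If the context distribution is known and finitely supported, the term disappears for every family. For parity constraints, these results determine the price of not knowing the context distribution.

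## 1. Introduction

In a contextual bandit with general constraints, a learner sees a context, takes an action, and receives a reward together with costs of either sign. It seeks high reward while keeping every expected cost nonpositive. Fairness is a leading example. A fairness requirement is often an equality, so no policy is strictly feasible and Slater's condition fails. Moreover, a rule can be fair to a few large groups and very unfair to their intersections (Kearns et al., 2018). Preventing this takes one constraint for each group in an exponentially large or infinite class.

The closest work is that of Guo, Zu & Liu (2025). Following Slivkins et al. (2023) and Guo & Liu (2024), they state $\tilde O(\sqrt T)$ regret and violation without Slater's condition. Their algorithm uses pointwise confidence bounds, a dual variable for each constraint, and the exact context distribution. Their Remark 5.8 asks for methods that work without this distribution.

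The question becomes harder for rich families. The constraints can no longer be listed, and even a cover of a VC class can have $T^{\Omega(d)}$ elements. Solving the problem on past contexts does not suffice either. The benchmark ranges over all policies, so uniform convergence cannot carry a solution from old contexts to new ones. We therefore ask:

*Which families of constraints can be enforced efficiently without Slater's condition and without the context distribution, and at what rate?*

Our contributions are as follows.

- **An algorithm for any family.** We introduce `TransAudit`, which adds the current context to a random prefix of stored contexts and solves a regularized program on that sample. Given feasibility and the two oracles, its regret bound does not involve the entropy of the constraint family. Its violation bound pays for that entropy additively (Theorem 5.1).
- **Subgroup fairness.** For finite realizable model classes and groups of VC dimension $d$, we obtain square-root regret and violation using only least squares and weighted classification. The group masses may be unknown (Theorem 6.1).
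- **The value of the context distribution.** For parity constraints, we determine the minimax rate for every class of groups, up to logarithmic factors and an additive $\tilde O(\sqrt T)$ (Theorem 7.1). Sublinear regret and violation are possible exactly when the fat-shattering dimension is finite at every scale. With a known, finitely supported distribution, $\tilde O(\sqrt T)$ is always possible (Theorem 7.2).

| Reference | Constraints | Regret, violation | Slater-free | Unknown distribution |
|---|---|---|---|---|
| Slivkins et al. (2023) | explicit list | $\tilde O(\sqrt T/\delta)$, $\tilde O(\sqrt T/\delta)$ | ✗ | ✓ |
| Guo & Liu (2024) | explicit list | $\tilde O(T^{3/4})$, $\tilde O(T^{3/4})$ | ✓ | ✓ |
| Guo, Zu & Liu (2025) | explicit list | $\tilde O(\sqrt T)$, $\tilde O(\sqrt T)$ | ✓ | ✗ |
| `TransAudit` | any auditable family | $\tilde O(\sqrt T)$, $\tilde O(\sqrt T+\mathcal E(T))$ | ✓ | ✓ |

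*Table 1.* Dependence on $K$ and on the regression complexity is hidden, and $\delta$ is the Slater margin. Our violation charges the worst constraint separately in each round.

## 2. Related Works

**Constrained bandits.** Agrawal, Devanur & Li (2016) treat knapsacks and concave objectives over a finite policy class, in time polynomial in the number of resources. Bernasconi et al. (2024) remove Slater's condition for multi-armed bandits with stochastic constraints. Sarkar & Sinha (2026) give a regression-based reduction that allows adversarial contexts, and Pandit et al. (2026) prove cancellation-free guarantees with regression oracles. Hu et al. (2025) use offline regression for stage-wise constraints. The preprint arXiv:2612.35010 relaxes the known-distribution assumption under smoothness. To our knowledge, none of these works gives oracle-efficient guarantees for infinite families of constraints that couple different contexts. Our claim of novelty concerns such families.

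**Rich groups.** Kearns et al. (2018) use auditing oracles for offline fair classification, with a policy class of bounded VC dimension. Okoroafor et al. (2025) obtain near-optimal oracle-efficient guarantees for the related supervised problem of omniprediction. A primal-dual approach to our problem would need an online learner over the constraints that works with an unknown distribution. For that kind of learning problem, Wu et al. (2024) obtain oracle-efficient regret $\tilde O(T^{3/4})$. Our algorithm needs no such learner.

**Techniques we build on.** Solving a problem that includes the current point goes back to Haussler et al. (1994) in learning and to Kesselheim et al. (2014) in online packing. Averaging over prefixes, analysed with a forward and a backward martingale, is the method of Aden-Ali et al. (2023). We prove a version that is uniform over an infinite family of statistics, and use it to transfer both feasibility and exploration. Our epoch induction adapts Agarwal et al. (2014) and Simchi-Levi & Xu (2022), with the log-barrier form of exploration used by Foster et al. (2020). Our doubling penalty is a discrete form of the exponential multiplier of Sinha & Vaze (2024).

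## 3. Stochastic Contextual Bandits with a Family of Constraints

There are $K\ge2$ actions and $T\ge50$ rounds. In round $t$ the learner sees $x_t$, drawn independently from an unknown distribution $P$, and chooses $a_t$. It then observes an outcome drawn from a fixed law given $(x_t,a_t)$. The outcome determines a reward $r_t\in[0,1]$ and costs $c_{t,h}\in[-1,1]$, indexed by $h\in\mathcal H$. Their conditional means are $f(x,a)$ and $g_h(x,a)$.

We include in $\mathcal H$ an index whose cost is identically zero, in every model. All suprema are assumed measurable. The symbols $C,c$ denote positive absolute constants that may change between lines.

A policy $\pi$ maps contexts to distributions over actions. Write
$$\langle\pi,\phi\rangle_Q=\mathbb E_{x\sim Q}\sum_a\pi(a|x)\phi(x,a),\qquad v(\pi)=\sup_h\langle\pi,g_h\rangle\ge0,$$
where an omitted subscript means $Q=P$.

**Assumption 3.1 (Feasibility).** Some policy has $v(\pi)=0$.

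No strictly feasible policy is required. The benchmark is $\nu^*=\sup\{\langle\pi,f\rangle:v(\pi)=0\}$, taken over all policies.

**Regret and violation.** Let $\pi_t$ be the conditional law of $a_t$ given the current context and the past. Define
$$\mathcal R(T)=\sum_{t\le T}\big(\nu^*-\langle\pi_t,f\rangle\big),\qquad \mathcal V(T)=\sum_{t\le T}v(\pi_t).$$
Regret is signed, as usual, while violation allows no cancellation. The usual measure $\bar{\mathcal V}(T)=\sup_h\mathbb E\sum_tc_{t,h}$ is at most $\mathbb E\mathcal V(T)$. Our upper bounds hold for $\mathcal V$ and our lower bounds hold for $\bar{\mathcal V}$.

A *model* $M=(f^M,(g^M_h)_h)$ is a candidate for the means, with the same ranges. Its pointwise error is
$$e_M=\max\Big\{|f^M-f|,\ \sup_h|g_h^M-g_h|\Big\}.$$

**Assumption 3.2 (Offline regression).** There are a finite set $\mathcal M$ of models and a number $\beta\ge0$ with the following property. Given $n\le T$ i.i.d. observations under any policy $\pi$, an oracle returns $M\in\mathcal M$ such that $\langle\pi,e_M^2\rangle\le\beta/n$ with probability at least $1-T^{-4}$.

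Set $\ell=\beta+\ln(|\mathcal M|T)$.

**Assumption 3.3 (Auditing).** Given $M\in\mathcal M$ and finitely many pairs $(x_i,a_i)$ with weights $\mu_i\ge0$, a deterministic oracle returns an $h$ maximizing $\sum_i\mu_ig_h^M(x_i,a_i)$. Models can be evaluated at given arguments.

**Complexity of the family.** Let $\mathcal N(u)$ be a known nonincreasing bound on the size of a $u$-net of $\mathcal H$ in the pseudometric
$$\max_{x\in Y,\,a}|g^M_h(x,a)-g^M_{h'}(x,a)|,$$
valid for every $M\in\mathcal M$ and every set $Y$ of at most $2T^2$ contexts. Define
$$\mathcal E(n)=\inf_{0<\alpha\le1}\Big\{n\alpha+\sqrt n\int_\alpha^1\sqrt{\ln\mathcal N(u)}\,du\Big\}.$$
Then $\mathcal E(n)/\sqrt n$ is nondecreasing and $\mathcal E(n)/n$ is nonincreasing.

In the following examples, $\mathcal W$ is a class of group indicators with VC dimension $d\ge1$.

- **Group budgets and shares.** The outcome includes a spending $y_t\in[0,1]$. For $w\in\mathcal W$, the costs are $w(x_t)y_t-b_w$ or $\pm(w(x_t)-b_w)y_t$, with $b_w\in[0,1]$. Suppose mean reward and mean spending lie in finite classes $\mathcal F$ and $\mathcal G$. Least squares then gives $\ell=O(\ln(|\mathcal F||\mathcal G|T))$, and auditing shares is weighted classification with offsets. Sauer's lemma gives $\ln\mathcal N(u)=O(d\ln T+\ln(2/u))$, so $\mathcal E(T)=O(\sqrt{dT\ln T})$.
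- **Stochastic dominance in every group.** The costs are $w(x_t)(\mathbf 1\{y_t\le s\}-F_0(s))$ for all $w$ and $s$, where $F_0$ is a reference distribution function. Maximum likelihood over $N$ outcome laws that include the true one gives $\ell=O(\ln(NT))$. By monotonicity, $O(KT^2/u)$ values of $s$ suffice for a net. Hence $\mathcal E(T)=O(\sqrt{T(d\ln T+\ln K)})$.

## 4. The `TransAudit` Framework

For a weight $\omega\in(0,1)$, a model $M$ and a distribution $Q$, define the concave function
$$U^M_Q(\pi)=(1-\omega)\langle\pi,f^M\rangle_Q-\omega\sup_h\langle\pi,g_h^M\rangle_Q .$$
For finitely supported $Q$ and $\gamma\ge K$, let
$$p_Q=\arg\max_p\Big\{U_Q^M(p)+\frac1\gamma\,\mathbb E_{x\sim Q}\sum_a\ln p(a|x)\Big\}.\tag{1}$$
Here $p$ is a table with one action distribution for each point in the support of $Q$. The maximizer is positive and unique.

---

**`TransAudit`**

**Initialization:** $E_0=\sqrt{KT\ell}$, $E=E_0+\mathcal E(T)$, and the absolute constant $C_*$ of Lemma 5.3.

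For phases $k=0,1,\dots$, discard all data and set $\Lambda_k=2^kE_0/E$ and $\omega=\Lambda_k/(1+\Lambda_k)$. Run epochs $j=1,2,\dots$ of $2^j$ rounds each.

- **Learning.** For $j\ge2$, fit $M_j$ to the $n=2^{j-1}$ observations of the previous epoch. Store their contexts, in order, as $\xi_1,\dots,\xi_n$. Choose $M_1\in\mathcal M$ arbitrarily.
- **Decision.** If $j=1$ or $n<K\ell$, act uniformly. Otherwise, on seeing $x$, draw $i$ uniformly from $I=\{n/2+1,\dots,n\}$. Let $Q$ be the empirical distribution of $(\xi_1,\dots,\xi_{i-1},x)$. Solve (1) for $M_j$ and $\gamma=\sqrt{Kn/\ell}$, to entrywise accuracy $1/(6\gamma)$. Sample the action from the row of $x$.
- **Audit.** After each round, compute $Z_j=\max_h\sum_tg_h^{M_j}(x_t,a_t)$, summing over the rounds of epoch $j$ so far. End the phase as soon as the counter $Z=Z_1+\dots+Z_j$ reaches $7C_*E$.

---

**Transductive decision.** The solution of (1) treats the current context like every stored context. This symmetry will replace uniform convergence over policies.

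**Exploration.** The barrier is optimized together with the penalty. Any action that a near-optimal policy uses often is therefore explored, and the program accounts for the violation this exploration causes.

**Penalty.** Without Slater's condition, no finite penalty need be exact. However, a phase that accumulates much violation must earn more than the benchmark. This surplus pays for the next phase, in which the penalty is doubled.

## 5. Theoretical Results

**Theorem 5.1.** *Under Assumptions 3.1–3.3, with probability at least $1-1/T$, `TransAudit` satisfies*
$$\mathcal R(T)\le C\sqrt{KT\ell},\qquad \mathcal V(T)\le C\big(\sqrt{KT\ell}+\mathcal E(T)\big)\ln T,$$
*and calls the regression oracle $O(\ln^2T)$ times. The numbers of audits, model evaluations and arithmetic operations are polynomial in $K$ and $T$.*

*Remark 5.2.* For finite realizable classes, the regret matches the worst-case lower bound for unconstrained contextual bandits up to logarithmic factors (Agarwal et al., 2012). The entropy term is not multiplied by $K$ or $\ell$. No smoothness of $P$ is assumed.

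### 5.1. A Unified Bound of "Regret plus Penalty"

Both bounds follow from one statement about a single phase.

**Lemma 5.3.** *There is an absolute constant $C_*\ge1$ such that the following holds. Run a phase with any penalty $\Lambda>0$ for $T$ rounds, ignoring the stopping rule. With probability at least $1-T^{-2}$, for every $\tau\le T$,*
$$\sum_{t\le\tau}\big[\nu^*-\langle\pi_t,f\rangle+\Lambda v(\pi_t)\big]\le C_*(E_0+\Lambda E),\tag{2}$$
$$\Big|Z(\tau)-\sum_{t\le\tau}v(\pi_t)\Big|\le C_*E,\tag{3}$$
*where $Z(\tau)$ is the counter after round $\tau$.*

The proof, in Appendix A, rests on three lemmas. The first shows that $p_Q$ explores on the sample. Write
$$\operatorname{Cov}_Q(p,q)=\mathbb E_{x\sim Q}\sum_a\frac{q(a|x)}{p(a|x)}.$$

**Lemma 5.4.** *Every entry of $p_Q$ is at least $1/(3\gamma)$. For every policy $q$,*
$$U_Q^M(q)-U_Q^M(p_Q)+\operatorname{Cov}_Q(p_Q,q)/\gamma\le K/\gamma.\tag{4}$$

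The second lemma passes from the sample to the population. A *rule* $\psi$ assigns a number $\psi(S,x)$ to each finite multiset $S$ and point $x\in S$. Let $\xi_1,\dots,\xi_n$ be i.i.d. from $P$, with $n\le T$ even, and let $S_i=\{\xi_1,\dots,\xi_i\}$. Define
$$\operatorname{in}(\psi)=\frac2n\sum_{i\in I}\frac1i\sum_{k\le i}\psi(S_i,\xi_k),\qquad \operatorname{out}(\psi)=\frac2n\sum_{i\in I}\mathbb E_{x\sim P}\,\psi(S_{i-1}+x,x).$$
For a multiset $Y$, put $\|\psi\|_Y=\max_{x\in S\subseteq Y}|\psi(S,x)|$.

**Lemma 5.5 (Uniform transfer).** *Consider a fixed family of $[-1,1]$-valued rules that has $u$-nets of size at most $\mathcal N(u)$ in $\|\cdot\|_Y$ whenever $|Y|\le2T^2$. With probability at least $1-\eta$,*
$$\sup_\psi|\operatorname{out}(\psi)-\operatorname{in}(\psi)|\le C\Big(\frac{\mathcal E(n)}n+\sqrt{\frac{\ln(2/\eta)}n}\Big).$$
*For a single rule, the entropy term is absent.*

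The rules may depend on $S$ arbitrarily, so no stability of (1) is needed. Let $p_S$ be the solution of (1) for the empirical distribution of $S$. With an exact solver, the algorithm would play
$$\bar\pi^M(\cdot|x)=\frac2n\sum_{i\in I}p_{S_{i-1}+x}(\cdot|x).$$

**Lemma 5.6.** *Fix $M\in\mathcal M$ and a policy $q$. With probability at least $1-\eta$,*
$$U_P^M(q)-U_P^M(\bar\pi^M)+\frac{\operatorname{Cov}_P(\bar\pi^M,q)}\gamma\le\frac K\gamma+C\Big(\frac{\omega\,\mathcal E(n)}n+\sqrt{\frac{\ln(2n/\eta)}n}\Big).$$

This lemma concerns one comparator $q$ at a time. The proof of Lemma 5.3 shows that $|\mathcal M|+1$ comparators suffice to control the estimation error of all policies.

### 5.2. Regret analysis

Each phase starts with fresh data, and at most $T$ phases start. So with probability at least $1-1/T$, inequalities (2) and (3) hold in every phase. We work on this event.

Let $R_k$ and $V_k$ be the regret and violation of phase $k$. Since $E_0\le\Lambda_kE$, inequality (2) gives
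$$R_k+\Lambda_kV_k\le2C_*\Lambda_kE.$$
Hence every phase has $R_k\le2C_*2^kE_0$. A phase ended by the audit has $V_k\ge6C_*E$ by (3), so
$$R_k\le-4C_*2^kE_0.\tag{5}$$

If there is only one phase, then $\mathcal R(T)\le2C_*E_0$. Otherwise, the last phase $k$ contributes at most $2C_*2^kE_0$. By (5), phase $k-1$ contributes at most $-2C_*2^kE_0$, and all earlier phases contribute negative amounts. In that case $\mathcal R(T)\le0$.

### 5.3. Violation analysis

The counter changes by at most one per round, so (3) gives $V_k\le8C_*E+1$ in every phase. Since $R_k\ge-T$, inequality (5) forces $2^k\le T/4$ for every phase ended by the audit. There are therefore at most $\log_2T$ phases, and
$$\mathcal V(T)\le(8C_*E+1)\log_2T.$$
Each phase makes $O(\ln T)$ regression calls. Appendix A.5 bounds the remaining computation, which completes the proof of Theorem 5.1. ∎

## 6. `TransAudit` for Subgroup Fairness

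Suppose each group should receive a share of total spending equal to its share of the population. The constraints now involve the unknown masses $Pw=\mathbb E_Pw(x)$. A small change to the algorithm handles this.

**Theorem 6.1.** *Let $\mathcal W$ be a class of group indicators with VC dimension $d\ge1$. Let mean reward and mean spending lie in finite classes $\mathcal F$ and $\mathcal G$, and put $L=\ln(|\mathcal F||\mathcal G|T)$. Suppose the constraints $\mathbb E[(w(x)-Pw)y]=0$, $w\in\mathcal W$, are feasible. There is a polynomial-time algorithm, given least-squares and weighted-classification oracles, that with probability $1-O(1/T)$ satisfies $\mathcal R(T)\le C\sqrt{KTL}$ and*
$$\mathcal V(T)+\sup_{w\in\mathcal W}\Big|\sum_{t\le T}(w(x_t)-Pw)\,y_t\Big|\le C\big(\sqrt{KTL}+\sqrt{dT\ln T}\big)\ln T.$$

Feasibility holds, for example, if some action spends nothing. With two actions and $y_t=a_t$, the constraints express statistical parity for every group. The proof is in Appendix B.

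## 7. The Value of Knowing the Context Distribution

Let $\mathcal W$ be any class of functions from an attribute space to $[0,1]$. Its fat-shattering dimension $\operatorname{fat}_\sigma$ is the supremum of the integers $d$ for which there are points $z_1,\dots,z_d$ and levels $s_1,\dots,s_d$ with the following property. For every $B\subseteq[d]$, some $w_B\in\mathcal W$ has $w_B(z_i)\ge s_i+\sigma$ for $i\in B$ and $w_B(z_i)\le s_i-\sigma$ for $i\notin B$. Put
$$\Psi(T)=\sup_{\sigma>0}\ \sigma\sqrt{T\min\{\operatorname{fat}_\sigma,T\}}.$$

In the *parity problem* for $\mathcal W$, a context is $x=(z,b)$, where $b\in\{0,1\}$ indicates qualification. The action $a\in\{0,1\}$ indicates acceptance. The reward is $ab$, and the costs are $\pm w(z)(a-\frac12)$ for $w\in\mathcal W$. Only $P$ is unknown, and a fair coin is always feasible.

**Theorem 7.1.** *Consider the parity problem for any class $\mathcal W$.*

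1. *`TransAudit` has $\mathcal R(T)\le C\sqrt{T\ln T}$ and $\mathcal V(T)\le C(\sqrt T+\Psi(T))\ln^3T$ with probability at least $1-1/T$.*
2. *For every algorithm, some finitely supported $P$ gives $\max\{\mathbb E\mathcal R(T),\bar{\mathcal V}(T)\}\ge c\,\Psi(T)/\ln T$. If $\operatorname{fat}_\sigma=\infty$, the lower bound improves to $c\sigma T$.*

**Theorem 7.2.** *Under Assumptions 3.1–3.3, suppose $P$ is known and has finite support, of any size. Then for every family $\mathcal H$, some algorithm has $\mathcal R(T)\le C\sqrt{KT\ell}$ and $\mathcal V(T)\le C\sqrt{KT\ell}\,\ln T$ with probability at least $1-1/T$.*

Both theorems are proved in Appendix C. For finitely supported distributions, they give the following rates for the larger of regret and violation in the parity problem.

| Groups | Known $P$ | Unknown $P$ |
|---|---|---|
| VC dimension $1\le d\le T$ | $\tilde O(\sqrt T)$ | $\tilde\Theta(\sqrt{dT})$ |
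| 1-Lipschitz on $[0,1]^D$, fixed $D\ge2$ | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{1-1/D})$ |
| Infinite VC dimension | $\tilde O(\sqrt T)$ | $\Theta(T)$ |

The middle row uses $\operatorname{fat}_\sigma\asymp\sigma^{-D}$. Auditing Lipschitz functions is a linear program, so in that case the algorithm runs in polynomial time without any oracle.

*Remark 7.3.* Some ability to audit is necessary. Change the reward to $\mathbf 1\{a=b\}$, and suppose an algorithm has $\mathbb E\mathcal R,\bar{\mathcal V}\le\epsilon T/4$ for every $P$. If $b$ is a fair coin independent of $z$, then $a=b$ is feasible, so the expected average reward is at least $1-\epsilon/4$. If instead $|\mathbb E\,w(z)(b-\frac12)|\ge\epsilon$ for some $w$, the violation bound forces $a\ne b$ with average probability at least $3\epsilon/4$. The algorithm thus detects correlation with $\mathcal W$. Kearns et al. (2018) prove a related equivalence between auditing and weak agnostic learning.

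## 8. Conclusion

With i.i.d. contexts and a feasible problem, offline regression and auditing suffice to enforce infinitely many constraints without Slater's condition. For parity constraints, the price of an unknown context distribution is set by the fat-shattering dimension of the groups.

Several limitations remain. The upper and lower bounds differ by logarithmic factors, and the algorithm needs $T$ and bounds on $\ell$ and $\mathcal E(T)$. It also solves a convex program in every round, which is much slower than a closed-form primal-dual update.

## A. Proof of the Key Property in Lemma 5.3

We use a standard consequence of symmetrization, Dudley's entropy bound and the bounded-differences inequality. Fix $M\in\mathcal M$ and a policy $\pi$, and draw $k\le T$ i.i.d. pairs under $\pi$. With probability at least $1-\eta$,
$$\sup_h\Big|\sum_{t\le k}g_h^M(x_t,a_t)-k\langle\pi,g_h^M\rangle\Big|\le C\big(\mathcal E(k)+\sqrt{k\ln(2/\eta)}\big).\tag{6}$$
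The same bound holds with $\sum_a\pi(a|x_t)g_h^M(x_t,a)$ as the summand.

### A.1. Proof of Lemma 5.4

Write $p=p_Q$ and move to $p+s(q-p)$. By concavity, $U_Q^M$ increases by at least $s(U_Q^M(q)-U_Q^M(p))$. The barrier term has derivative $(\operatorname{Cov}_Q(p,q)-K)/\gamma$ at $s=0$. Letting $s\downarrow0$, the optimality of $p$ gives (4).

Now let $q$ agree with $p$ except at one point $x$, where it plays $a$. Then $U_Q^M(q)\ge U_Q^M(p)-2Q(x)$ and
$$\operatorname{Cov}_Q(p,q)=K+Q(x)\big(1/p(a|x)-K\big).$$
So (4) gives $1/p(a|x)\le K+2\gamma\le3\gamma$. ∎

### A.2. Proof of Lemma 5.5

**Step 1: a ghost sample.** Draw $n^2$ further contexts $\xi_{n+1},\dots,\xi_{n+n^2}$. Define $\operatorname{out}'(\psi)$ by replacing $\mathbb E_{x\sim P}$ with the average over these ghost contexts.

Condition on the first $n$ contexts, and take any rule chosen as a function of them. Then $\operatorname{out}'(\psi)$ is an average of $n^2$ independent variables in $[-1,1]$ with mean $\operatorname{out}(\psi)$. By Chebyshev's inequality, it lies within $2/n$ of that mean with probability at least $3/4$. Therefore, for every $s$,
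$$\Pr\Big(\sup_\psi|\operatorname{out}-\operatorname{in}|>s+\tfrac2n\Big)\le\tfrac43\Pr\Big(\sup_\psi|\operatorname{out}'-\operatorname{in}|>s\Big).$$

**Step 2: two martingales.** Condition on the multiset $Y$ of all $n+n^2\le2T^2$ contexts. Their order is then uniformly random. Fix a rule $\psi$, and put $A_i=\psi(S_i,\xi_i)$ for $i\in I$.

First reveal the order from the front. Given $\xi_1,\dots,\xi_{i-1}$, the conditional mean $F_i$ of $A_i$ is the average of $\psi(S_{i-1}+x,x)$ over the unrevealed points $x$. These are the $n^2$ ghosts and at most $n/2$ others. For a $[-1,1]$-valued rule it follows that
$$\Big|\frac2n\sum_{i\in I}F_i-\operatorname{out}'(\psi)\Big|\le\frac1n.$$

Next reveal the order from the back. Given $\xi_{i+1},\dots,\xi_{n+n^2}$, the multiset $S_i$ is determined and $\xi_i$ is uniform on it. The values $A_{i+1},\dots,A_n$ are also determined, because rules ignore order. The conditional mean of $A_i$ is
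$$B_i=\frac1i\sum_{k\le i}\psi(S_i,\xi_k),\qquad\text{and}\qquad \frac2n\sum_{i\in I}B_i=\operatorname{in}(\psi).$$

Thus $\sum_i(A_i-F_i)$ and $\sum_i(A_i-B_i)$ are martingale sums in opposite directions. Each has $n/2$ increments bounded by $2\|\psi\|_Y$. Let $G(\psi)=\frac2n\sum_i(F_i-B_i)$. Applying Azuma's inequality to both sums gives
$$\Pr\big(|G(\psi)|>s\mid Y\big)\le4\exp\Big(-\frac{ns^2}{64\|\psi\|_Y^2}\Big).\tag{7}$$
The map $G$ is linear in $\psi$, and $|G(\psi)|\le2\|\psi\|_Y$ always holds.

**Step 3: chaining.** Fix $\alpha\in(0,1]$. If $\alpha>1/4$, then $|G|\le8\alpha$ on the whole family. Otherwise choose $J$ with $2\alpha\le2^{-J}<4\alpha$.

For $1\le j\le J$, take a $2^{-j}$-net that depends only on $Y$. At level $0$ take the zero rule. Link each point of level $j$ to a point of level $j-1$ within distance $2^{1-j}$. By (7) and a union bound, with probability at least $1-\eta/2$, every link at every level $j$ changes $G$ by at most
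$$C2^{-j}\sqrt{\big(\ln\mathcal N(2^{-j})+j+\ln(2/\eta)\big)/n}.$$
Passing from the last net to an arbitrary rule changes $G$ by at most $8\alpha$. Summing over the levels gives
$$\sup_\psi|G(\psi)|\le8\alpha+\frac C{\sqrt n}\Big(\int_\alpha^1\sqrt{\ln\mathcal N(u)}\,du+\sqrt{\ln(2/\eta)}\Big).$$
Choose $\alpha$ near the infimum defining $\mathcal E(n)$, and combine with Steps 1 and 2. For a single rule, use (7) directly. ∎

### A.3. Proof of Lemma 5.6

Let $Q_i$ be the empirical distribution of $S_i$, and put
$$\Delta=\omega\,\mathcal E(n)/n+\sqrt{\ln(2n/\eta)/n}.$$
Apply (4) to each $Q_i$ and average over $i\in I$. We compare each of the three terms with its population version, allowing total failure probability $\eta$.

**The comparator.** Since $q$ is fixed and $i>n/2$, inequality (6), Hoeffding's inequality and a union bound give $U^M_{Q_i}(q)\ge U_P^M(q)-C\Delta$ for all $i\in I$.

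**The solution.** Consider the rules
$$\psi_f(S,x)=\sum_ap_S(a|x)f^M(x,a),\qquad \psi_h(S,x)=\sum_ap_S(a|x)g_h^M(x,a).$$
All of them use the same table $p_S$. Hence
$$\|\psi_h-\psi_{h'}\|_Y\le\max_{x\in Y,a}|g^M_h(x,a)-g^M_{h'}(x,a)|,$$
and Lemma 5.5 applies to the family $(\psi_h)_h$. Moreover, $\operatorname{out}(\psi_h)=\langle\bar\pi^M,g_h^M\rangle$, and likewise for $\psi_f$. An average of suprema is at least the supremum of the averages, so
$$\frac2n\sum_{i\in I}U^M_{Q_i}(p_{S_i})\le(1-\omega)\operatorname{in}(\psi_f)-\omega\sup_h\operatorname{in}(\psi_h)\le U_P^M(\bar\pi^M)+C\Delta.$$

**The coverage.** By Lemma 5.4, the rule
$$\psi(S,x)=\sum_a\frac{q(a|x)}{3\gamma\,p_S(a|x)}$$
takes values in $[0,1]$. Convexity of $s\mapsto1/s$ gives $3\operatorname{out}(\psi)\ge\operatorname{Cov}_P(\bar\pi^M,q)/\gamma$. Lemma 5.5 for this single rule then yields
$$\frac2n\sum_{i\in I}\frac{\operatorname{Cov}_{Q_i}(p_{S_i},q)}\gamma=3\operatorname{in}(\psi)\ge\frac{\operatorname{Cov}_P(\bar\pi^M,q)}\gamma-C\Delta.$$

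Substituting the three bounds into the averaged inequality proves the lemma. ∎

### A.4. Proof of Lemma 5.3

With $\omega=\Lambda/(1+\Lambda)$, define
$$U(\pi)=(1-\omega)\langle\pi,f\rangle-\omega v(\pi),\qquad U^*=\sup_\pi U(\pi),\qquad \operatorname{gap}(\pi)=U^*-U(\pi).$$
Every model satisfies $|U_P^M(\pi)-U(\pi)|\le\langle\pi,e_M\rangle$. Define its *distortion* by
$$D(M)=\sup_\pi\Big\{\langle\pi,e_M\rangle-\tfrac14\operatorname{gap}(\pi)\Big\}\in[0,2].$$
For each $M\in\mathcal M$, fix a policy $q^M$ that comes within $1/T$ of this supremum. Also fix $q^0$ with $\operatorname{gap}(q^0)\le1/T$. These $|\mathcal M|+1$ reference policies do not depend on the data.

**The good event.** We require the following.

- Every regression call meets the bound of Assumption 3.2.
- Lemma 5.6 holds for every stored sample with $n\ge K\ell$, every $M\in\mathcal M$ and every reference policy, with $\eta=T^{-4}/(|\mathcal M|(|\mathcal M|+1))$.
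- Inequality (6) holds for $M_j$ and the policy $\pi^{(j)}$ of epoch $j$, on every prefix of every epoch, with $\eta=T^{-4}$.

Given the past, the observations within an epoch are i.i.d. These statements therefore hold together with probability at least $1-3T^{-3}\ge1-T^{-2}$. All the confidence logarithms are $O(\ell)$. Because Lemma 5.6 holds for all pairs, we may apply it to models chosen from the data.

Put
$$\varepsilon_j=\sqrt{K\ell/2^j}+\omega\,\mathcal E(2^j)/2^j,\qquad D_j=D(M_j).$$
Then $\varepsilon_{j+1}\le\varepsilon_j\le\sqrt2\,\varepsilon_{j+1}$.

**One epoch.** Suppose $n=2^{j-1}\ge K\ell$, and write $\bar\pi=\bar\pi^{M_j}$. The definition of distortion gives
$$U_P^{M_j}(q)\ge U^*-\tfrac54\operatorname{gap}(q)-D_j,\qquad U_P^{M_j}(\bar\pi)\le U^*-\tfrac34\operatorname{gap}(\bar\pi)+D_j.$$
By Lemma 5.6, every reference policy $q$ therefore satisfies
$$\tfrac34\operatorname{gap}(\bar\pi)+\operatorname{Cov}_P(\bar\pi,q)/\gamma\le C\varepsilon_j+2D_j+\tfrac54\operatorname{gap}(q).\tag{8}$$

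The solver's accuracy and Lemma 5.4 give $\pi^{(j)}\ge\bar\pi/2$ entrywise. They also give $|U(\pi^{(j)})-U(\bar\pi)|\le K/(6\gamma)\le\varepsilon_j$. Taking $q=q^0$ in (8) yields
$$\operatorname{gap}(\pi^{(j)})\le C(\varepsilon_j+D_j).\tag{9}$$

Now let $M=M_{j+1}$ and $q=q^M$. The regression bound implies $\langle\bar\pi,e_M^2\rangle\le2\beta/2^j\le\ell/n$. Pointwise, the AM–GM inequality gives
$$e_M\le\frac1{8\gamma\bar\pi}+2\gamma\bar\pi e_M^2.$$
Average this under $q$, and use $q(a|x)\le1$ together with (8):
$$\langle q,e_M\rangle\le\frac{\operatorname{Cov}_P(\bar\pi,q)}{8\gamma}+\frac{2\gamma\ell}n\le C\varepsilon_j+\frac{D_j}4+\frac5{32}\operatorname{gap}(q).$$
Since $5/32<1/4$ and $q$ nearly attains the supremum defining $D(M)$,
$$D_{j+1}\le D_j/4+C'\varepsilon_j\tag{10}$$
for an absolute constant $C'$.

**Induction.** Up to and including the first epoch with $2^{j-1}\ge K\ell$, we have $\varepsilon_j\ge1/2$. In those epochs, $D_j$ and $\operatorname{gap}(\pi^{(j)})$ are at most $2\le4\varepsilon_j$.

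Let $A=\max\{4,4C'\}$. If $D_j\le A\varepsilon_j$, then (10) gives $D_{j+1}\le A\varepsilon_j/2\le A\varepsilon_{j+1}$. Together with (9), this proves that in every epoch
$$\operatorname{gap}(\pi^{(j)})\le C\varepsilon_j,\qquad \langle\pi^{(j)},e_{M_j}\rangle\le D_j+\tfrac14\operatorname{gap}(\pi^{(j)})\le C\varepsilon_j.\tag{11}$$

**Summation.** The numbers $2^j\varepsilon_j$ grow by a factor of at least $\sqrt2$ per epoch. Every epoch that starts has $2^j\le2T$. Hence
$$\sum_j2^j\varepsilon_j\le C(E_0+\omega\,\mathcal E(T)).$$
Feasibility gives $U^*\ge(1-\omega)\nu^*$, so
$$\nu^*-\langle\pi,f\rangle+\Lambda v(\pi)\le(1+\Lambda)\operatorname{gap}(\pi).$$
Since $(1+\Lambda)(E_0+\omega\,\mathcal E(T))=E_0+\Lambda E$, inequality (2) follows.

Finally, after $k$ rounds of epoch $j$, inequalities (6) and (11) give
$$|Z_j-k\,v(\pi^{(j)})|\le C\big(\mathcal E(2^j)+\sqrt{2^j\ell}+2^j\varepsilon_j\big).$$
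Summing over the epochs proves (3). ∎

### A.5. Computation

By Lemma 5.4, we may restrict (1) to tables whose entries are at least $1/(3\gamma)$. Use the norm $\|p\|_Q^2=\mathbb E_Q\sum_ap(a|x)^2$, in which the objective is $(1/\gamma)$-strongly concave.

One audit returns a maximizing $h$, and hence the supergradient
$$(1-\omega)f^M-\omega g_h^M+1/(\gamma p).$$
Its squared norm is at most $16K$. Projection onto the restricted domain acts row by row.

For a $\mu$-strongly concave objective with supergradients of norm at most $G$, projected ascent with steps $1/(\mu k)$ has squared error at most $4G^2/(\mu^2k)$ after $k$ steps (Rakhlin et al., 2012, Lemma 1). Here that bound is $64K\gamma^2/k$. Every support point has mass at least $1/T$. So $O(K\gamma^4T)=O(K^3T^3)$ steps give entrywise accuracy $1/(6\gamma)$. ∎

## B. Proof of Theorem 6.1

For the analysis, associate with each $(f',y')\in\mathcal F\times\mathcal G$ the model with reward $f'$ and costs $\pm(w-Pw)y'$. As in Section 3, least squares gives $\ell=O(L)$. We may choose $\mathcal N$ with $\ln\mathcal N(u)=C(d\ln T+\ln(2/u))$.

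The algorithm cannot evaluate $Pw$, so we make two replacements.

**In program (1),** replace $Pw$ by $Qw$. The costs remain in $[-1,1]$, and the solution still depends only on the multiset. Thus Lemma 5.4 holds for the modified objective, and Lemma 5.5 applies to the resulting rules.

For every table, the modified objective differs from $U_Q^M$ by at most $\omega\sup_w|Qw-Pw|$. So on $Q_i$, inequality (4) acquires an extra term $2\omega\sup_w|Q_iw-Pw|$. By the bound (6) for the class $\mathcal W$, this term is at most $C\Delta$ for all $i\in I$. Lemma 5.6 therefore holds with a larger constant.

**In the counter,** replace $Pw$ by the mean of $w$ over the $k$ rounds of the current epoch. By the same bound, this changes $Z_j$ by at most $C(\mathcal E(k)+\sqrt{k\ell})$, which is absorbed in (3). The modified counter changes by at most $2$ per round.

The proof of Theorem 5.1 now goes through with larger constants and failure probability $O(1/T)$. Each modified audit maximizes a linear function of the values of $w$ on the sample, once for each sign. This is weighted classification.

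It remains to bound the realized imbalance. The observations within an epoch are i.i.d., and the functions $(x,y)\mapsto\pm(w(x)-Pw)y$ obey the same covering bound. By the argument for (6), the realized sum on any prefix of epoch $j$ is uniformly within $C(\mathcal E(2^j)+\sqrt{2^j\ell})$ of its mean. Summing over epochs and over at most $\log_2T$ phases bounds the imbalance by $\mathcal V(T)+CE\ln T$. ∎

## C. Proofs for Section 7

### C.1. Upper bound in Theorem 7.1

The model is known, so $|\mathcal M|=1$, $\beta=0$ and $\ell=\ln T$.

By Alon et al. (1997), a $[0,1]$-valued class has a sup-norm $u$-net on any $m$ points whose size has logarithm at most $C(1+\operatorname{fat}_{c_0u})\ln^2(2m/u)$, for an absolute constant $c_0>0$. For $u\ge1/T$ we may therefore take
$$\ln\mathcal N(u)\le C(1+\operatorname{fat}_{c_0u})\ln^2T.$$

Write $\Psi=\Psi(T)$ and set $\alpha=\max\{1/T,\ 2\Psi/(c_0T)\}$. If $\alpha>1$, then $\mathcal E(T)\le T\le C\Psi$.

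Otherwise, each $u\ge\alpha$ has $c_0u>\Psi/T$. The definition of $\Psi$ then forces $\operatorname{fat}_{c_0u}<T$, and hence $\sqrt{\operatorname{fat}_{c_0u}}\le\Psi/(c_0u\sqrt T)$. Integrating over $u$ gives $\mathcal E(T)\le C(\sqrt T+\Psi)\ln^2T$. Now apply Theorem 5.1. ∎

### C.2. Lower bound in Theorem 7.1

We use Assouad's hypercube. Since $\bar{\mathcal V}$ sees only expectations, we compare neighbouring instances by Hölder's inequality.

Let $z_1,\dots,z_d$ be shattered at scale $\sigma$, so $\sigma\le1/2$. Put $\kappa=\ln T\ge2$. Choose $\alpha$ such that
$$2e^3T^{-2}\le\alpha\le\tfrac14,\qquad \frac Td\big(\cosh(2\alpha\kappa)-1\big)\le1.\tag{12}$$
For $\theta\in\{0,1\}^d$, let $P_\theta$ draw $z$ uniformly from these points. Given $z=z_i$, it sets $b=1$ with probability $p_i=\frac12+\alpha\theta_i$.

Consider the policy that accepts $(z_i,1)$ with probability $1/(2p_i)$ and rejects $(z_i,0)$. It is feasible and has reward $1/2$, so $\nu^*\ge1/2$.

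**Reduction to coordinates.** Define
$$X_i=\frac1T\sum_t\pi_t(0\,|\,z_i,1)\in[0,1],\qquad \rho_i=\tfrac12-p_i(1-\mathbb E_\theta X_i).$$
Then $\mathbb E\mathcal R/T\ge\frac1d\sum_i\rho_i$.

Let $\delta_i$ be the expected time-averaged acceptance rate at $z_i$, minus $1/2$. Accepting unqualified individuals only raises this rate, so $\delta_i\ge-\rho_i$. Consequently $\rho_i+2|\delta_i|\ge|\rho_i|$.

Take $B=\{i:\delta_i>0\}$. Shattering gives
$$\sum_i\big(w_B(z_i)-w_{B^c}(z_i)\big)\delta_i\ge2\sigma\sum_i|\delta_i|.$$
Both signs of each constraint are present, so $\bar{\mathcal V}/T\ge\frac\sigma d\sum_i|\delta_i|$. Therefore
$$\frac{\mathbb E\mathcal R}T+\frac{2\bar{\mathcal V}}{\sigma T}\ge\frac1d\sum_i|\rho_i|.\tag{13}$$

**Neighbouring instances.** Fix $i$ and all other coordinates of $\theta$. Let $m_0$ and $m_1$ be the means of $X_i$ when $\theta_i=0$ and $\theta_i=1$. The variable $X_i$ is a function of the contexts and the algorithm's random seed.

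Let $\mathcal L$ be the likelihood ratio of the $T$ contexts under the two instances. By (12),
$$\mathbb E_0\mathcal L^\kappa=\Big(1+\frac1d\Big[\frac{(1+2\alpha)^\kappa+(1-2\alpha)^\kappa}2-1\Big]\Big)^T\le e.$$
Hölder's inequality, together with $0\le X_i\le1$ and $T^{2/\kappa}=e^2$, gives
$$m_1\le e\,m_0^{1-1/\kappa}\le e^3(m_0+T^{-2}).$$

When $\theta_i=0$ we have $|\rho_i|=m_0/2$. When $\theta_i=1$ we have $|\rho_i|\ge(\alpha-m_1)^+$. The sum of these two values is at least
$$\frac{m_1+(\alpha-m_1)^+}{2e^3}-\frac1{2T^2}\ge\frac\alpha{4e^3}.$$
Averaging over $\theta$, some instance makes the right side of (13) at least $\alpha/(8e^3)$. On that instance,
$$\max\{\mathbb E\mathcal R,\bar{\mathcal V}\}\ge\frac{\sigma\alpha T}{24e^3}.$$

**Choice of parameters.** The claim is trivial if $\Psi(T)=0$. Otherwise, choose $\sigma$ that attains at least half of the supremum defining $\Psi(T)$. Take
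$$d=\min\{\operatorname{fat}_\sigma,T\},\qquad \alpha=\frac{\sqrt{d/T}}{2\kappa}.$$
Condition (12) holds because $T\ge50$ and $\cosh s-1\le s^2$ on $[0,1]$. This gives the bound $c\,\Psi(T)/\ln T$.

If $\operatorname{fat}_\sigma=\infty$, take $\alpha=1/4$ and $d\ge T\cosh(\kappa/2)$. This gives the bound $c\sigma T$. ∎

### C.3. Proof of Theorem 7.2

Run `TransAudit` with $E=E_0$ and two changes. Solve (1) with $Q=P$, and increase the counter in each round by $\sup_h\langle\pi^{(j)},g_h^{M_j}\rangle$.

Lemma 5.4 then gives the conclusion of Lemma 5.6 deterministically, with right side $K/\gamma$. The counter has no sampling error, so (6) is not needed. These were the only two uses of $\mathcal E$ in Appendix A.4. Hence Lemma 5.3 holds with $\mathcal E=0$, and Sections 5.2 and 5.3 give the stated bounds. ∎
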